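# Log-Free Minimax Covariate Balance for Interaction Models of Any Fixed Smoothness and Order, under a Known Covariate Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the minimax excess variance of the Horvitz–Thompson estimator when the prognostic function is a sum of interactions of order at most $q$, with a pooled nonperiodic Sobolev budget of smoothness $s$. Covariates are independent draws from a known density on $[0,1]^d$ that is bounded above and away from zero. For all $n\ge2$, $d\ge q$ and $s>0$, the scaled minimax excess is of order $\min\{1,(\binom dq/n)^{2s/q}\}$. The constants depend only on $q$, the density bounds, and an upper bound on $s$. One design attains the rate for every $s$ up to that bound. The earlier logarithm-free characterization required $q=2$, $s\le1$ and uniform covariates. We also treat arbitrary families of interactions of bounded order, an unknown intercept, and misspecification. The main tool is a coupling by which independent units imitate, at constant cost, any bounded signed configuration of dependent uniform points. The design is defined through conditional distributions, and no efficient implementation is claimed.

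## 1 Introduction

This paper finds how much precision covariate-dependent assignment can deliver for smooth low-order interaction models. Consider $n$ units with independent covariates from a known density on $[0,1]^d$, bounded above and below. Suppose the prognostic function is a sum of centered effects of order at most $q$ that share one Sobolev budget of smoothness $s$. We prove that the smallest worst-case scaled excess variance is of order
$$
\min\Big\{1,\Big(\tbinom dq\big/n\Big)^{2s/q}\Big\},\qquad n\ge2,\quad d\ge q,\quad s>0,
$$
with constants free of $n$ and $d$.

Our starting point is the pairwise-capacity paper, cited below as [PC]. Its main theorem gives this rate for $q=2$, $0<s\le1$ and uniform covariates. It lists nonuniform densities, higher-order interactions, approximation error and intercepts as open directions. We treat all four when the density is known. The main advance is the removal of the ceiling on $s$. For example, the pairwise rate is $\min\{1,(\binom d2/n)^s\}$ for every $s>0$.

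High smoothness changes the problem. If $d$ is fixed and $s>q/2$, the unnormalized imbalance $\sum_iZ_im(X_i)$ must tend to zero, although its summands have order one. Alternating signs on tight clusters of points would produce such cancellation. But when $d$ is large, an independent sample contains no tight clusters.

The construction shows that the clusters need not be present. A replacement argument proves that an independent point is as useful for subset selection as an occasional choice between two dependent points. Such a choice adds an optional difference of two point masses to a compulsory term. Two halves of the sample can cancel each other's compulsory terms. Repeating this step makes finite differences of any fixed order available, at a cost independent of $d$. A multilevel scheme then uses these differences to cancel the imbalance from coarse scales to fine ones. The converse adapts the cosine prior of [PC].

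Sections 2 and 3 cover related work and the setup. Section 4 states the results, Section 5 describes the design, and Section 6 discusses consequences and limitations. Proofs are in the appendices.

## 2 Related work

The closest result is [PC, Theorem 1]. Its rounding procedure bounds the mean squared imbalance of the $h$-th spectral feature by a multiple of $\min\{h,n\}$. That bound does not yield a rate below $\binom d2/n$, however smooth the function. Our theorem contains the rate of [PC] as a special case, without its numerical constants or its explicit algorithm.

Cytrynbaum [2026] introduced the minimax excess-variance framework. His kernel versions of the Gram–Schmidt Walk design of Harshaw et al. [2024] attain $n^{-\min\{2s/d,1\}}$, up to logarithms, over full-dimensional Sobolev classes. His lower bound is $n^{-2s/d}$. For pairwise models, his Theorem B.8(ii) gives $(d^2\log n/n)^{\min\{s,1\}}$. These designs are tractable and do not use the density, but their guarantees stop improving at exponent one.

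Faster balance is known for finitely many random features. Karmarkar et al. [1986] and Lueker [1998] obtain exponentially small errors for scalar partitions and subset sums. Turner et al. [2020] treat matrices with independent continuous entries. In experimental design, see the heuristic analysis of Kallus [2018, Section 3.3] and the pair-switching method of Krieger et al. [2019]. Our problem requires simultaneous control of order $n$ functionally dependent features, at widely different precisions.

Several ingredients have precedents. Lemma 1 uses the one-coordinate-at-a-time replacement idea of McDiarmid [1980]. It also resembles the coupling by which Haghtalab et al. [2021] embed smooth adaptive draws in an independent sample. Cancelling polynomials by iterated differences goes back to Prouhet, and the allocation across scales follows multilevel Monte Carlo [Heinrich, 2001]. Writing a balanced sum as a conditional mean of a simpler random object is the convex-order device used, for example, by Ercan [2026]. To our knowledge, the simulation principle in Proposition 1 is new.

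## 3 Setup and assumptions

Let $n\ge2$ and $d,q\ge1$ be integers, and fix $\bar s\in(0,\infty)$. All functions are Borel. We write $\|f\|$ for the $L^2$ norm under Lebesgue measure on the cube, or under the given probability on an auxiliary space. For a random variable, $\|V\|_{\mathbb P}=(\mathbb EV^2)^{1/2}$.

### 3.1 Covariate sampling

**Assumption 1** (Known bounded density). The covariates $X_1,\dots,X_n$ are independent with density $\varphi$ on $[0,1]^d$, where $\lambda\le\varphi\le\Lambda$ and $0<\lambda\le1\le\Lambda<\infty$. The design may depend on $\varphi$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $q,\bar s,\lambda,\Lambda$.

### 3.2 Components and regularity

Let $E_i$ integrate out coordinate $i$ against Lebesgue measure. The operators
$$
\Pi_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i,\qquad S\subseteq\{1,\dots,d\},
$$
are mutually orthogonal projections. The canonical component $f_S=\Pi_Sf$ depends only on $x_S$. We use the same notation on any $d$-fold product probability space.

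For $g$ on $[0,1]^u$, the restriction norm of [PC] is
$$
N_{u,s}(g)^2=\inf_G\int_{\mathbb R^u}(1+|\tau|^2/u)^s\,|\widehat G(\tau)|^2\,d\tau .
$$
The infimum is over extensions $G\in L^1\cap L^2(\mathbb R^u)$ of $g$, and the Fourier transform is unitary.

**Definition 1** (Pooled interaction class). Let $\mathcal S$ be a nonempty family of coordinate sets with $1\le|S|\le q$. Let $B_u$ count its members of size $u$. For $m=\sum_{S\in\mathcal S}m_S$, put
$$
\|m\|_{(s)}^2=\sum_{S\in\mathcal S}N_{|S|,s}(m_S)^2 .
$$
Let $\mathcal H_s$ consist of such $m$ with $\|m\|_{(s)}\le1$, and let $\mathcal H_s^+=\{\beta+m:|\beta|\le1,\ m\in\mathcal H_s\}$.

Note that $\|m\|\le\|m\|_{(s)}$. Taking all singletons and pairs gives the class of [PC].

### 3.3 Designs and loss

**Definition 2** (Minimax risk). An admissible design $\pi$ is a Borel kernel from covariate arrays to signs $Z\in\{-1,1\}^n$ with $\mathbb E[Z_i\mid X]=0$. It uses no outcome information. Set
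$$
\mathcal L(\pi,f)=\frac4n\,\mathbb E\Big(\sum_{i=1}^nZ_if(X_i)\Big)^2,\qquad
R_s=\inf_\pi\sup_{m\in\mathcal H_s}\mathcal L(\pi,m).
$$
Define $R_s^+$ in the same way from $\mathcal H_s^+$.

### 3.4 Causal excess variance

Let the units be independent copies of $(X,O(0),O(1))\sim P$, with covariate density $\varphi$ and square-integrable outcomes. The Horvitz–Thompson estimator is $\widehat T=\frac2n\sum_iZ_iO_i((Z_i+1)/2)$. Put $m_P(X)=\frac12\mathbb E[O(0)+O(1)\mid X]$ and
$$
V(P)=\operatorname{Var}\mathbb E[O(1)-O(0)\mid X]+2\,\mathbb E\operatorname{Var}(O(1)\mid X)+2\,\mathbb E\operatorname{Var}(O(0)\mid X).
$$
Cytrynbaum [2026, Proposition 2.3] shows that every admissible design satisfies
$$
n\operatorname{Var}(\widehat T)-V(P)=\mathcal L(\pi,m_P).
$$
Each $f\in L^2$ occurs as $m_P$, by taking $O(0)=O(1)=f(X)$. Hence $R_s$ and $R_s^+$ are exactly the minimax scaled excess variances over the corresponding outcome laws.

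## 4 Main results

Define
$$
a_s=\min\Big\{1,\ \max_{1\le u\le q}(B_u/n)^{2s/u}\Big\},\qquad \iota_n=\mathbf 1\{n\text{ is odd}\}.
$$

### 4.1 Log-free capacity

**Theorem 1** (Capacity at every smoothness). Under Assumption 1, for all $n,d,\mathcal S$ there is one admissible design $\pi^\star$ such that, for every $0<s\le\bar s$,
$$
c\,a_s\le R_s\le\sup_{m\in\mathcal H_s}\mathcal L(\pi^\star,m)\le C\,a_s
$$
and
$$
c\Big(a_s+\frac{\iota_n}n\Big)\le R_s^+\le\sup_{f\in\mathcal H_s^+}\mathcal L(\pi^\star,f)\le C\Big(a_s+\frac{\iota_n}n\Big).
$$
The constants depend only on $q,\bar s,\lambda,\Lambda$. Under $\pi^\star$, the two arms differ in size by at most one.

**Corollary 1** (Complete models and the dimension frontier). Under Assumption 1, if $d\ge q$ and $\mathcal S$ contains all sets of sizes $1,\dots,q$, then
$$
R_s\asymp\min\Big\{1,\Big(\tbinom dq\big/n\Big)^{2s/q}\Big\},\qquad 0<s\le\bar s,
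$$
with constants as above. For fixed $q,s,\lambda,\Lambda$ and any sequence of families, $R_s\to0$ if and only if $|\mathcal S|=o(n)$. For complete models this condition is $d=o(n^{1/q})$.

### 4.2 Attainment under misspecification

The upper bounds follow from an inequality that allows an arbitrary remainder.

**Theorem 2** (Oracle bound). Under Assumption 1, for all $0<s\le\bar s$, $\beta\in\mathbb R$, $m=\sum_{S\in\mathcal S}m_S$ and $g\in L^2([0,1]^d)$,
$$
\mathcal L(\pi^\star,\beta+m+g)\le C\Big(\frac{\iota_n\beta^2}n+a_s\|m\|_{(s)}^2+\|g\|^2\Big).
$$

### 4.3 A converse for every density

**Theorem 3** (Prior lower bound). For each $0<s\le\bar s$ there is a finitely supported prior on $\mathcal H_s$ with the following property. For every density allowed by Assumption 1 and every admissible design, the prior mean of $\mathcal L(\pi,m)$ is at least $c\,a_s$.

## 5 An assignment procedure for all $s\le\bar s$

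We first solve an idealized problem, in which signed configurations are offered and each may be accepted or declined. We then transfer the solution to the sample.

Let $\mathbb M$ be the standard Borel space of finitely supported signed measures on the cube, and write $b(f)=\int f\,db$. A random measure $b$ is *symmetric* if $b$ and $-b$ have the same law.

**Definition 3** (Noise). A *$K$-noise* is a sum of at most $Kn$ independent symmetric random elements of $\mathbb M$. Each summand $b$ has total variation at most $K$ and satisfies $\mathbb E\,b(f)^2\le K\|f\|^2$ for all $f\in L^2$.

The sum of a $K$-noise and an independent $K'$-noise is a $(K+K')$-noise.

**Definition 4** (Supply). A *supply* of length $M$ is a list of laws $\rho_1,\dots,\rho_M$ on $\mathbb M$.

It *cancels $K$-noise with error $Q$* if the following holds for every $K$-noise $y$. When $y,b_1,\dots,b_M$ are independent and $b_i\sim\rho_i$, some randomized rule chooses a set $I$ from these variables so that
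$$
\Big\|y(f)+\sum_{i\in I}b_i(f)\Big\|_{\mathbb P}\le Q(f)\qquad\text{for all }f\in L^2 .
$$

It has *type $(\ell,\theta)$* if each $\rho_i$ is the law of
$$
\sigma\sum_{t=1}^{\ell}(\delta_{x_t}-\delta_{x'_t}).\tag{1}
$$
Here each point is uniform on the cube, and the points may be arbitrarily dependent. The independent multiplier $\sigma$ equals $1$ and $-1$ with probability $\theta/2$ each, and is zero otherwise.

To verify cancellation, it suffices to construct $I$ on a larger probability space. Its conditional distribution given $(y,b_1,\dots,b_M)$ is then the required rule.

Fix an integer $r\ge\max\{2,\bar s\}$, as small as possible, and put
$$
\theta_*=\lambda^22^{-r},\qquad K_*=\Lambda+r4^r,\qquad k_j=\sum_{S\in\mathcal S}2^{j|S|}.
$$

**Proposition 1** (Simulation by independent units). Suppose a supply of type $(2^{r-1},\theta_*)$ and length at most $2^{-r-2}n$ cancels $K_*$-noise with error $Q$. Under Assumption 1, some admissible design has $|\sum_iZ_i|\le1$ and
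$$
\Big\|\sum_iZ_if(X_i)\Big\|_{\mathbb P}\le2^{r+2}Q(f)\qquad\text{for all }f\in L^2 .
$$

**Proposition 2** (Multilevel cancellation). There is $T_*\ge1$, depending only on $q,\bar s,\lambda,\Lambda$, with the following property. If $J\ge1$ and $k_J\le n/T_*$, a supply as in Proposition 1 exists whose error satisfies
$$
Q(f)\le C\sqrt n\,\|f\|,\qquad Q(m)\le C\sqrt n\,2^{-Js}\|m\|_{(s)}
$$
for all $f\in L^2$, $m=\sum_{S\in\mathcal S}m_S$ and $0<s\le r$.

**Algorithm 1** (The design $\pi^\star$).

1. Pair the units in index order and give each pair the signs $(+,-)$. Give any unpaired unit a fair sign.
2. If $k_1>n/T_*$, set $J=0$ and go to Step 4. Otherwise let $J$ be the largest integer with $k_J\le n/T_*$.
3. Apply the construction in the proof of Proposition 1 to the supply of Proposition 2. Reverse the signs in the pairs it selects.
4. Multiply all signs by one independent fair sign.

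## 6 Discussion and extensions

### 6.1 Sample size and parity

For complete models and small $\varepsilon$, the sample size needed for scaled excess at most $\varepsilon$ is of order $\binom dq\varepsilon^{-q/(2s)}$. Smoothness improves the dependence on $\varepsilon$ without limit. It does not reduce the factor $\binom dq$.

With an unknown intercept, parity can determine the rate. If $a_s$ is much smaller than $1/n$, the minimax excess has order $a_s$ for even $n$ and order $1/n$ for odd $n$.

### 6.2 Limitations and future work

The design uses $\varphi$. Theorem 3 remains a lower bound when the density is unknown, but we do not prove attainment in that setting.

The design also uses $\bar s$. Letting $\bar s$ grow slowly with $n$ covers each fixed $s$ eventually, at the price of a factor that diverges as slowly as desired. We do not know whether one design attains every rate with constants depending only on $s,q,\lambda,\Lambda$.

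Finally, the constants are large, and we give no efficient way to compute the conditional distributions involved. The results describe statistical capacity.

# Appendices

## A Simulation by independent units

**Lemma 1** (Selection). Let $y$ and the pairs $(b_i^+,b_i^-)$, $i\le M$, be independent. Suppose the laws $\rho_i$ satisfy
$$
\mathbb P(b_i^+\in G)+\mathbb P(b_i^-\in G)\le\rho_i(G)\qquad\text{for all measurable }G\subseteq\mathbb M\setminus\{0\}.
$$
Let $w_i\in\{b_i^+,b_i^-,0\}$ be arbitrary random selections. On an extension of the probability space there are $W_i\sim\rho_i$ such that $y,W_1,\dots,W_M$ are independent and $w_i\in\{W_i,0\}$.

*Proof.* Suppose inductively that $y,W_1,\dots,W_{i-1}$ and the pairs with index at least $i$ are independent. Let $\mathcal G$ be generated by all these variables except the $i$-th pair. Let $\kappa$ be the conditional law of $w_i$ given $\mathcal G$, restricted to $\mathbb M\setminus\{0\}$.

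The $i$-th pair is independent of $\mathcal G$. The hypothesis therefore gives $\kappa(G)\le\rho_i(G)$ almost surely for each $G$. Since the $\sigma$-field is countably generated, $\kappa\le\rho_i$ almost surely. The measure $\rho_i-\kappa$ has mass $\mathbb P(w_i=0\mid\mathcal G)$.

If $w_i\ne0$, put $W_i=w_i$. Otherwise draw $W_i$ from the normalization of $\rho_i-\kappa$, using fresh randomness. The conditional law of $W_i$ given $\mathcal G$ is then $\rho_i$. Thus $W_i$ is independent of $\mathcal G$, which continues the induction. ∎

**Lemma 2** (Splitting). Let $\ell$ be a power of two and $\theta\le1/2$. Suppose a supply of type $(\ell,\theta)$ and length $M\le n$ cancels $(K+4\ell^2)$-noise with error $Q$. Then a supply of length $2M$ cancels $K$-noise with error $2Q$. It has type $(\ell/2,2\theta)$ if $\ell\ge2$. If $\ell=1$, it has type $(1,2\theta)$ with the two points independent.

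*Proof.* Write the element (1) as $b=b^+-b^-$. For $\ell\ge2$, take
$$
b^+=\sigma\sum_{t\le\ell/2}(\delta_{x_t}-\delta_{x_t'}),\qquad b^-=-\sigma\sum_{t>\ell/2}(\delta_{x_t}-\delta_{x_t'}).
$$
For $\ell=1$, draw an independent uniform point $z$, and take $b^+=\sigma(\delta_{x_1}-\delta_z)$ and $b^-=\sigma(\delta_{x_1'}-\delta_z)$.

Let $\rho'$ be the sum of the laws of $b^+$ and $b^-$, minus a unit atom at the zero measure. It is a probability law of the stated type. It satisfies the hypothesis of Lemma 1 with equality. The new supply lists each $\rho_i'$ twice.

Take a $K$-noise $y$ and two independent families $(b_i^+,b_i^-)$ and $(\hat b_i^+,\hat b_i^-)$, both independent of $y$. The sums $\sum b_i^-$ and $\sum\hat b_i^-$ are $4\ell^2$-noises. Choose $I$ so that the $b_i$ cancel $y+\sum\hat b_i^-$. Choose $\hat I$ so that the $\hat b_i$ cancel $\sum b_i^-$. In each case the noise is independent of the family used to cancel it.

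Put $w_i=b_i^+$ for $i\in I$ and $w_i=b_i^-$ otherwise. Define $\hat w_i$ likewise. Then
$$
y+\sum_iw_i+\sum_i\hat w_i=\Big(y+\sum_i\hat b_i^-+\sum_{i\in I}b_i\Big)+\Big(\sum_ib_i^-+\sum_{i\in\hat I}\hat b_i\Big).
$$
By Minkowski's inequality, the error is at most $2Q$. Lemma 1 expresses $\sum w_i+\sum\hat w_i$ as a subset sum of independent draws from the new supply, independent of $y$. ∎

*Proof of Proposition 1.* Let $M$ be the length of the supply. Apply Lemma 2 a total of $r$ times. Each application has $4\ell^2\le4^r$, $\theta\le1/2$ and length at most $n$. We obtain a supply of length $2^rM$ that cancels $\Lambda$-noise with error $2^rQ$. It has type $(1,\lambda^2)$ with independent points.

Put $D_i=\delta_{X_{2i-1}}-\delta_{X_{2i}}$. A pair of covariates has density at least $\lambda^2$. Hence the law of $D_1$ dominates each law of this supply on $\mathbb M\setminus\{0\}$. By Lemma 1 with $b_i^-=0$, a supply of $2^rM$ copies of the law of $D_1$ cancels $\Lambda$-noise with the same error.

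Let $H=\sum_iZ_i\delta_{X_i}$ for the signs in Step 1 of Algorithm 1. Since $2^{r+1}M\le n/2$, there are disjoint sets $G_1,G_2$ of $2^rM$ pairs each. Define
$$
y_2=-\tfrac12\sum_{i\in G_1}D_i,\qquad y_1=-\tfrac12H-y_2 .
$$
Each $y_t$ is a $\Lambda$-noise independent of $(D_i)_{i\in G_t}$. Choose $I_t\subseteq G_t$ to cancel $y_t$, and reverse the signs of the pairs in $I_1\cup I_2$. The signed empirical measure becomes
$$
H-2\sum_{i\in I_1\cup I_2}D_i=-2\sum_{t=1}^2\Big(y_t+\sum_{i\in I_t}D_i\Big),
$$
so its error is at most $2^{r+2}Q$.

The selection rules are Borel kernels, and every pair retains opposite signs. The final common sign gives fairness without changing the loss. ∎

## B Multilevel cancellation

### B.1 Stencils and reconstruction

Put $h_j=1/(r2^j)$. We define a random *stencil* of order $p\in\{1,r\}$ and level $j\ge0$.

In one coordinate, draw $x$ uniformly from $[0,1]$ and steps $e_1,\dots,e_p$ uniformly from $\{-1,0,1\}$, all independently. For $\epsilon\in\{0,1\}^p$, set
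$$
x^\epsilon=x+h_j\sum_{t}\epsilon_te_t,
$$
provided all these values lie in $[0,1]$. Otherwise set $x^\epsilon=x$ for every $\epsilon$.

Repeat this independently in all $d$ coordinates, and let $\omega$ collect the data. The stencil is
$$
\mu_\omega=\sum_\epsilon(-1)^{p-|\epsilon|}\delta_{x^\epsilon}.
$$
Write $\nabla_jf(\omega)=\mu_\omega(f)$ when $p=1$, and $\Delta_jf(\omega)=\mu_\omega(f)$ when $p=r$. The latter is a mixed difference of order $r$. It annihilates the space $\mathcal P$ of polynomials of total degree below $r$.

Call the grid cubes of side $h_j$ in $[0,1]^S$ the level-$j$ *cells*. Each dyadic cube of side $2^{-j}$ contains $r^{|S|}$ cells. On that cube, let $A_j^Sg$ be the member of $\mathcal P$ whose cell averages best fit those of $g$ in least squares.

Averaging over a sliding cell is a bijection of $\mathcal P$. Thus the arrays of cell averages of members of $\mathcal P$ are exactly the polynomial arrays of total degree below $r$. In particular, the fit is unique and reproduces $\mathcal P$. Define
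$$
A_jf=\sum_{S\in\mathcal S}\Pi_SA_j^Sf_S .
$$

**Lemma 3** (Basic bounds).

1. Every stencil vertex is uniform on the cube. The operators $\nabla_j$ and $\Delta_j$ have norm at most $2^r$ and commute with every $\Pi_S$.
2. $\|A_jf\|\le C\|f\|$ and $\|\nabla_tA_0f\|\le C2^{-t}\|f\|$.
3. $\|m-A_jm\|+\|\Delta_jm\|\le C2^{-js}\|m\|_{(s)}$ for $m=\sum_{S\in\mathcal S}m_S$ and $0<s\le r$.

*Proof.* (1) Fix $\epsilon$ and one coordinate. The map
$$
(x,e)\mapsto\Big(x+h_j\sum_t\epsilon_te_t,\ ((-1)^{\epsilon_t}e_t)_t\Big)
$$
preserves measure and permutes the proposed vertices. It therefore preserves the event that they all lie in $[0,1]$. On that event $x^\epsilon$ has the same distribution as $x$, and off it they are equal. So $x^\epsilon$ is uniform. The norm bound follows. Integrating out the data of coordinate $i$ applies $E_i$ at every vertex, which gives commutation.

(2) By scaling, $A_j^S$ is bounded on $L^2$ of each dyadic cube, uniformly in $j$. The polynomial $A_0^Sg$ has Lipschitz constant at most $C\|g\|$ on the cube. Sum the squared bounds over $S$, using orthogonality and (1).

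(3) By orthogonality it suffices to treat one component. Let $G$ be an extension whose weighted integral in Section 3.2 equals $N^2$. Split $G=G_0+G_1$ at frequency $|\tau|=2^j$, with $G_0$ the low-frequency part. Then
$$
\|G_1\|_{L^2}\le C2^{-js}N,\qquad \|D^rG_0\|_{L^2}\le C2^{j(r-s)}N .
$$
The operators $I-A_j^S$ and $\Delta_j$ are bounded, which handles $G_1$.

Both send $G_0$ to a function of norm at most $C2^{-jr}\|D^rG_0\|_{L^2}$. For $I-A_j^S$, use polynomial reproduction and the Bramble–Hilbert inequality on each dyadic cube. That inequality bounds the $L^2$ distance from $\mathcal P$ on a cube of side $h$ by $Ch^r$ times the local norm of $D^rG_0$. For $\Delta_j$, write the mixed difference as an integral of an $r$-th derivative, and sum over the finitely many step patterns. Finally take the infimum over $G$. ∎

### B.2 Exact representation by stencils

Call $\mathcal K(\omega,\omega')$ a *$k$-kernel* if its integral operator has norm at most $C$ and, everywhere,
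$$
|\mathcal K|\le Ck,\qquad\int\mathcal K^2\,d\omega\le Ck,\qquad\int\mathcal K^2\,d\omega'\le Ck .
$$
The first argument is either a point of the cube or the data of a stencil. The second is the data of a stencil.

**Lemma 4** (Factorization). For $t,j\ge1$ there are $k_0$-kernels and $k_j$-kernels, respectively, such that
$$
A_0=\mathcal K\nabla_0,\qquad\nabla_{t-1}A_0=\mathcal K\nabla_t,\tag{2}
$$
$$
A_j-A_{j-1}=\mathcal K\Delta_j,\qquad\Delta_{j-1}A_j=\mathcal K\Delta_j .\tag{3}
$$
Each identity has its own kernel.

*Proof.* Fix $S$, put $u=|S|$, and first work only in those coordinates.

*1. Local form of (3).* Let $D^S$ be $A_j^S-A_{j-1}^S$ or $\Delta_{j-1}A_j^S$. Let $x$ be the base point of its argument $\omega$. The value $D^Sg(\omega)$ is a linear combination of level-$j$ cell averages $\bar g(z)$, with coefficients bounded by $C$. The cells involved lie in a box of at most $C$ cells per side, within distance $Ch_j$ of $x$. The combination vanishes for $g\in\mathcal P$.

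Index the box from its lowest corner. Newton's formula gives
$$
\bar g(z)=\sum_\alpha\binom z\alpha\partial^\alpha\bar g(0),
$$
where $\partial^\alpha$ denotes forward differences. The terms with $|\alpha|<r$ are cell averages of a member of $\mathcal P$, so they contribute nothing. Every other term is a bounded combination of differences $\partial^{\alpha'}\bar g(z')$ with $|\alpha'|=r$ that stay inside the box.

Such a difference is the conditional mean of $\Delta_jg(\omega')$, given that the base point lies in cell $z'$ and the $r$ step vectors are prescribed unit vectors. This event has probability $3^{-ru}h_j^u$. Hence $D^S=\kappa_S\Delta_j$, where
$$
|\kappa_S(\omega,\omega')|\le C2^{ju}\,\mathbf 1\{|x-x'|_\infty\le C2^{-j}\}.\tag{4}
$$

*2. Local form of (2).* Since $\Pi_S$ kills constants, replace $A_0^Sg$ by $A_0^Sg-\int g$. This is a linear function of the level-zero cell averages, and it vanishes when they are all equal. It is therefore a sum of fixed polynomials, each multiplied by the difference between the averages of two adjacent cells.

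For a cell $z$ and its neighbor in direction $\mathbf e_i$, that difference telescopes:
$$
h_0^{-u}\sum_{l=0}^{2^t-1}\int_{z+lh_t\mathbf e_i}\big(g(x'+h_t\mathbf e_i)-g(x')\big)\,dx' .
$$
It is thus an integral of $\nabla_tg$ against a function bounded by $C2^t$. Taking $t=0$ handles the first identity. For the second, $\nabla_{t-1}$ of a fixed polynomial is bounded by $C2^{-t}$. In both cases we obtain a kernel satisfying (4) with $j=0$.

*3. Summation over $S$.* Put $\mathcal K=\sum_{S\in\mathcal S}(\Pi_S\otimes\Pi_S)\kappa_S$. As an operator this is $\sum_S\Pi_S\kappa_S\Pi_S$, so Lemma 3(1) gives (2) and (3).

By (4) and Schur's test, each $\kappa_S$ has operator norm at most $C$. The same holds for the block-diagonal sum. Also, (4) bounds $|\kappa_S|$ and its two squared section norms by $C2^{ju}$. Here each $\Pi_S$ acts as a signed sum of at most $2^q$ averaging operators, so it preserves these bounds up to a constant. For a fixed value of either argument, distinct summands are orthogonal in the other. Summing over $S$ proves the three remaining bounds. ∎

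### B.3 Clipping

Fix an odd function $\chi:\mathbb R\to[-1,1]$ with two bounded continuous derivatives, such that $\chi(t)=t$ for $|t|\le1/2$. Put $\psi(t)=t-\chi(t)$.

**Lemma 5** (Clipping error). Let $T=n/k$ and $\nu\ge nT^{-1/4}$. Let $U$ be a sum of at most $C_1n$ independent symmetric random functions $U_i$ on a probability space. Suppose that, for all $\omega$ and $g\in L^2$,
$$
|U_i|\le\frac{C_1k}\nu,\qquad\|U_i\|^2\le\frac{C_1k}{\nu^2},\qquad\mathbb EU_i(\omega)^2\le\frac{C_1k}{\nu^2},\qquad\mathbb E\langle U_i,g\rangle^2\le\frac{C_1\|g\|^2}{\nu^2}.
$$
If $T\ge\max\{1,(4C_1)^{4/3}\}$, then
$$
\nu\,\|\langle\psi(U),g\rangle\|_{\mathbb P}\le C\sqrt n\,e^{-c\sqrt T}\|g\|,
$$
where $c,C$ depend only on $C_1$.

*Proof.* We have $k/\nu\le T^{-3/4}$ and $nk/\nu^2\le T^{-1/2}$. In particular $|U_i|\le1/4$. Put $V_i=U-U_i$ and $F_i=\mathbf 1\{|V_i|>1/4\}$. Bernstein's inequality gives
$$
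\mathbb EF_i(\omega)\le\eta:=2e^{-c\sqrt T}\qquad\text{for every }\omega .
$$
Taylor's formula gives $\psi(U)-\psi(V_i)=U_i\psi'(V_i)+R_i$, with $|\psi'(V_i)|\le CF_i$ and $|R_i|\le CU_i^2F_i$.

Since $U_i$ and $V_i$ are independent,
$$
\mathbb E\langle U_i,\psi'(V_i)g\rangle^2\le C\nu^{-2}\eta\|g\|^2 .
$$
By Cauchy–Schwarz, independence and $k\le\nu$,
$$
\mathbb E\langle R_i,g\rangle^2\le C\,\mathbb E\Big[\|U_i\|^2\int U_i^2F_ig^2\Big]\le C\frac{k^2}{\nu^4}\eta\|g\|^2\le C\nu^{-2}\eta\|g\|^2 .
$$
By symmetry, $\langle\psi(U),g\rangle$ has mean zero. The Efron–Stein inequality bounds its variance by $\sum_i\mathbb E\langle\psi(U)-\psi(V_i),g\rangle^2$. This sum is at most $Cn\nu^{-2}\eta\|g\|^2$. ∎

### B.4 The acceptance rule

*Proof of Proposition 2.* Write $\theta=\theta_*$, $T_j=n/k_j$ and $\nu_j=\lceil nT_j^{-1/4}\rceil$. Since $k_{j+1}\ge2k_j$, we have $T_j\ge2^{J-j}T_*$ for $j\le J$. Also $\nu_j\le2nT_j^{-1/4}$.

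*1. The supply.* There are preliminary rounds $t=0,\dots,rJ$, followed by main rounds $j=1,\dots,J$. Preliminary round $t$ offers $\nu_0$ stencils for $\nabla_t$. Main round $j$ offers $\nu_j$ stencils for $\Delta_j$. Each stencil carries an independent multiplier $\sigma$ as in (1).

By Lemma 3(1), this supply has type $(2^{r-1},\theta)$, after padding the order-one stencils with terms $\delta_x-\delta_x$. Its length is at most
$$
2nT_*^{-1/4}\Big((rJ+1)2^{-J/4}+\sum_{i\ge0}2^{-i/4}\Big).
$$
This is at most $2^{-r-2}n$ for all $J$, once $T_*$ is large.

*2. Acceptance and shadow variables.* Fix a $K_*$-noise $y$. The *history* consists of $y$, the offers and the decisions so far. Consider a round with stencil operator $D$ and length $\nu$. It uses a control function $v(\omega)\in[-1,1]$, determined by the preceding history and specified in Step 3.

Accept an offer $\sigma\mu_\omega$ with probability $(1-\sigma v(\omega))/2$. Reset $\sigma$ to zero if the offer is declined. After this decision,
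$$
\mathbb P(\sigma=\pm1\mid\omega,\text{ past})=\tfrac\theta4\big(1\mp v(\omega)\big).
$$

For each offer, draw a conditionally independent copy $(\sigma',\omega')$ of the resulting pair $(\sigma,\omega)$, and a fair coin. Neither enters the history. According to the coin, let $(\tilde\sigma,\tilde\omega)$ be $(\sigma,\omega)$ or $(-\sigma',\omega')$.

Then $\tilde\omega$ has the stencil law, and $\mathbb P(\tilde\sigma=\pm1\mid\tilde\omega,\text{ past})=\theta/4$, whatever $v$ is. Consequently $y$ and all the pairs $(\tilde\sigma,\tilde\omega)$ are independent. Define the *shadow* of the round by
$$
\zeta=2\sum\tilde\sigma\,\mu_{\tilde\omega}.
$$

*3. Demands and controls.* Denote the preliminary shadows by $\zeta_t'$ and the main shadows by $\zeta_j$. Put
$$
Y_0=y+\sum_t\zeta_t',\qquad Y_j=Y_{j-1}+\zeta_j .
$$
Each $Y_j$ is a $C$-noise, with $C$ independent of $T_*$. Assign each round a *demand*, which is a linear functional of $f$:
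$$
\gamma_0'(f)=y(A_0f),\qquad\gamma_t'(f)=\zeta_{t-1}'(A_0f)\quad(t\ge1),
$$
$$
\gamma_1(f)=Y_0(A_1f-A_0f),\qquad\gamma_j(f)=Y_{j-2}(A_jf-A_{j-1}f)+\zeta_{j-1}(A_jf)\quad(j\ge2).
$$
For $j\ge2$ we have $\gamma_j(f)=Y_{j-1}(A_jf)-Y_{j-2}(A_{j-1}f)$. The demands therefore sum to
$$
Y_{J-1}(A_Jf)-\zeta_{rJ}'(A_0f).\tag{5}
$$

By Lemma 4, the demand of each round can be written as
$$
\gamma(f)=\frac{\theta\nu}2\langle U,Df\rangle .
$$
Here $U$ depends only on $y$ and earlier shadow pairs. It is a sum of at most $Cn$ independent symmetric functions of $\omega'$, each of the form
$$
\frac2{\theta\nu}\,b\big(\mathcal K(\cdot,\omega')\big)\qquad\text{or}\qquad\frac4{\theta\nu}\,\tilde\sigma\,\mathcal K(\tilde\omega,\omega'),
$$
where $b$ is a summand of a $C$-noise. The four kernel bounds give the four hypotheses of Lemma 5. They hold with $k=k_0$ in preliminary rounds and $k=k_j$ in main round $j$. The constant $C_1$ does not depend on $T_*$, so we may enlarge $T_*$ until that lemma applies.

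Define the control by
$$
v(\omega')=\mathbb E\big[\chi(U(\omega'))\mid\text{preceding history}\big].
$$
This completes the recursive definition of the rule.

*4. The error identity.* Let $\mathcal F$ be the final history. Decisions use only the history and fresh randomness. Hence, given $\mathcal F$, the copies and coins of Step 2 are independent and retain the laws from which they were drawn. In each round this gives $v=\mathbb E[\chi(U)\mid\mathcal F]$ and
$$
\mathbb E[\zeta(f)\mid\mathcal F]=\sum\sigma\mu_\omega(f)+\frac{\theta\nu}2\langle v,Df\rangle .
$$
The accepted sum of the round is therefore
$$
\sum\sigma\mu_\omega(f)=\mathbb E\Big[\zeta(f)-\gamma(f)+\frac{\theta\nu}2\langle\psi(U),Df\rangle\,\Big|\,\mathcal F\Big].
$$
Sum over rounds, add $y(f)$, and use (5). The final residual equals
$$
\mathbb E\Big[Y_{J-1}(f-A_Jf)+\zeta_J(f)+\zeta_{rJ}'(A_0f)+\sum_{\text{rounds}}\frac{\theta\nu}2\langle\psi(U),Df\rangle\,\Big|\,\mathcal F\Big].
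$$

*5. The error bound.* By Jensen's and Minkowski's inequalities and Lemma 5, we may take
$$
Q(f)=C\sqrt n\Big(\|f-A_Jf\|+\|\Delta_Jf\|+\|\nabla_{rJ}A_0f\|+\sum_{j=1}^Je^{-c\sqrt{T_j}}\|\Delta_jf\|+(rJ+1)e^{-c\sqrt{T_0}}\|f\|\Big).
$$
Since $T_j\ge2^{J-j}$, for $0\le s\le r$ we have
$$
\sum_{j=1}^Je^{-c\sqrt{T_j}}2^{-js}\le2^{-Js}\sum_{i\ge0}2^{ir}e^{-c2^{i/2}}\le C2^{-Js},\qquad(rJ+1)e^{-c\sqrt{T_0}}\le C2^{-rJ}.
$$
Lemma 3 and $\|m\|\le\|m\|_{(s)}$ now give both asserted bounds. ∎

## C Independent-prior converse

We use the following result.

**Lemma 6** ([PC, Lemma 7]). Let $v_1,\dots,v_n$ be independent copies of a random vector $v\in\mathbb R^D$ with $\mathbb E\,vv^{\mathsf T}=I_D$. If $D\ge4096n$, then
$$
\mathbb E\min_{z\in\{-1,1\}^n}\Big|\sum_iz_iv_i\Big|^2\ge\frac{nD}2 .
$$

*Proof of Theorem 3.* Let $L$ be the least positive integer with $D:=\sum_{S\in\mathcal S}L^{|S|}\ge4096n$. Let $V(x)\in\mathbb R^D$ list the functions
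$$
\prod_{i\in S}\sqrt2\cos(\pi l_ix_i),\qquad S\in\mathcal S,\quad l\in\{1,\dots,L\}^S .
$$
They are orthonormal under Lebesgue measure, and each lies in the range of its $\Pi_S$.

Let $g$ be a combination of the functions belonging to one $S$. Extend it by multiplying the cosine sum by a fixed smooth cutoff that equals one on the cube and vanishes outside $[-1,2]^S$. By orthogonality and Leibniz's rule, the weighted integral of this extension is at most $C\|g\|^2$ at exponent zero. At exponent $r$ it is at most $CL^{2r}\|g\|^2$. Hölder's inequality gives
$$
N_{|S|,s}(g)\le C_0L^s\|g\|,\qquad0<s\le r .
$$

Draw $\xi$ uniformly from $\{-1,1\}^D$, independently of the experiment. Then
$$
m_\xi=\frac{\xi^{\mathsf T}V}{C_0L^s\sqrt D}
$$
belongs to $\mathcal H_s$. The matrix $\Sigma=\mathbb E\,V(X_1)V(X_1)^{\mathsf T}$ satisfies $\Sigma\succeq\lambda I_D$. Lemma 6, applied to $\Sigma^{-1/2}V(X_i)$, gives for every design
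$$
\mathbb E_\xi\,\mathcal L(\pi,m_\xi)=\frac4{nC_0^2L^{2s}D}\,\mathbb E\Big|\sum_iZ_iV(X_i)\Big|^2\ge\frac{2\lambda}{C_0^2L^{2s}} .
$$

If $L=1$, then $L^{-2s}\ge a_s$. If $L\ge2$, minimality gives $B_u(L/2)^u<4096n$ for every $u$. Thus $L^{-1}\ge(B_u/n)^{1/u}/8192$, and $L^{-2s}\ge8192^{-2\bar s}a_s$. ∎

## D Proofs of the main results

*Proof of Theorem 2.* We claim that the design of Algorithm 1 satisfies
$$
\Big\|\sum_iZ_ig(X_i)\Big\|_{\mathbb P}\le C\sqrt n\,\|g\|,\qquad\Big\|\sum_iZ_im(X_i)\Big\|_{\mathbb P}\le C\sqrt n\,2^{-Js}\|m\|_{(s)} .
$$
For $J\ge1$, this follows from Propositions 1 and 2. For $J=0$, the sum before the final common sign has independent symmetric pair contributions, and possibly one symmetric singleton. Its second moment is at most $\Lambda n\|g\|^2$, which gives both bounds.

In either case $k_{J+1}>n/T_*$. Hence some $u\le q$ satisfies $B_u2^{(J+1)u}>n/(qT_*)$, and so
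$$
2^{-J}\le2qT_*(B_u/n)^{1/u}.
$$
Together with $2^{-J}\le1$, this gives $4^{-Js}\le Ca_s$. Finally, $|\sum_iZ_i|=\iota_n$. Apply Minkowski's inequality to $\beta+m+g$, square, and multiply by $4/n$. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bounds, and the paired construction gives the statement about arm sizes. Theorem 3 gives $R_s^+\ge R_s\ge c\,a_s$. For odd $n$, the constant function $1\in\mathcal H_s^+$ has loss at least $4/n$ under every design. Averaging these two lower bounds proves the lower bound for $R_s^+$. ∎

*Proof of Corollary 1.* Put $B=\binom dq$. Every $u$-set with $u\le q$ lies in a $q$-set, so $B_u\le2^qB$. If $B\ge n$, then $a_s=1$. If $B<n$, then
$$
(B_u/n)^{2s/u}\le4^{qs}(B/n)^{2s/q}\qquad\text{for every }u\le q,
$$
while the term $u=q$ equals $(B/n)^{2s/q}$. Theorem 1 gives the first claim.

For any sequence of families, $a_s\to0$ exactly when $B_u/n\to0$ for every $u\le q$. This is the condition $|\mathcal S|=o(n)$. For complete models, $|\mathcal S|\asymp d^q$. ∎

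## References

[PC] Manuscript on the finite-sample minimax excess variance of Horvitz–Thompson estimation over pooled pairwise Sobolev classes. This is the source paper improved here; the copy consulted shows no title or authors.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. arXiv:2102.08446.

Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association*. arXiv:1911.03071.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B*. arXiv:1312.0531.

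Karmarkar, N., Karp, R., Lueker, G., and Odlyzko, A. (1986). Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* 23.

Krieger, A., Azriel, D., and Kapelner, A. (2019). Nearly random designs with greatly improved balance. *Biometrika*. arXiv:1612.02315.

Lueker, G. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.

McDiarmid, C. (1980). Clutter percolation and random graphs. *Mathematical Programming Study* 13.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*. arXiv:1910.13972.
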